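# Privacy Amplification by Sampling in Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling amplifies differential privacy: reading $t$ random rows out of $n$ reduces the privacy loss by a factor of about $t/n$. Measuring a basis encoded dataset is a form of subsampling, but a quantum server need not measure, and amplitude estimation gets its speed-up by not doing so. We ask how much amplification survives. We consider a shuffled table of locally randomized rows, which an arbitrary server may call $t$ times in superposition. We show that pure differential privacy is still amplified, by a factor of order $\sqrt{t/n}$, and we give an asymptotically exact formula for every local randomizer. Under approximate differential privacy with small $\delta$, two calls already remove nearly all the benefit of sampling. Finally, we determine the optimal error for counting queries in this model, up to constants, for all domain sizes and all $\epsilon\le1$. For a fixed domain and fixed $\epsilon$ it is $\Theta(n^{-2/3})$, against $\Theta(n^{-1/2})$ with classical access.

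## 1 Introduction

We study what a quantum server can learn about one individual from a limited number of uses of a quantum encoded dataset. Mukherjee, Asghar and Brennen [1] consider a client $\mathcal C$ who supplies a server $\mathcal S$ with the basis encoding of a dataset, and they give two ways of answering a counting query from it. The first measures $t$ copies in the computational basis. This is the same as drawing $t$ random rows, so privacy is amplified, but the error is of order $1/\sqrt t$. The second uses amplitude estimation [7], whose error is of order $1/t$. It never draws a row, and its privacy analysis includes no amplification.

In both methods, differential privacy depends on the prescribed measurement being performed. This suggests a question. *Does amplification by sampling survive when the samples are taken in superposition, by a server that may do anything with them?*

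Noise that the server is supposed to add does not protect against the server. We therefore put the noise in before encoding. Each row passes once through an $\epsilon_0$-private local randomizer, the client stores the results in random order, and the server may call this table $t$ times. The client need not see the raw data or know the query.

If the calls are classical, the privacy loss is $\ln(1+\frac tn(e^{\epsilon_0}-1))$ [3]. The proof uses the fact that a given row is usually not read, and this fails for a single call in superposition. One could instead treat the whole shuffled table as released, but shuffling alone does not amplify pure differential privacy [4]. These results leave the answer anywhere between order $t/n$ and $\epsilon_0$.

Our contributions are as follows.

- We determine the pure privacy loss for every randomizer, up to a factor $1+o(1)$ as $t\to\infty$ (Theorem 1). For binary randomized response, with $\tau=t/n$ and $\chi=2\sinh(\epsilon_0/2)$, it is
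$$-\ln\left(1-2\chi\sqrt{\tau(1-\tau)}+\chi^2\tau\right).$$
This holds until $t$ reaches the expected number of flipped rows, after which no amplification remains. A server holding $t$ copies of the encoding causes exactly the same loss as one making $t$ adaptive calls.

- We give the explicit bound $\epsilon\le 8(e^{\epsilon_0}-1)\sqrt{t/(e^{\epsilon_0}n)}$ for all randomizers and all $t\le n/(64e^{\epsilon_0})$. The square root is necessary even for $t=1$ (Corollary 1).

- For approximate privacy, we determine the optimal $\delta$ up to constants when $2\le t\le\sqrt n$ and $\epsilon$ is at most a small multiple of $n^{-1/2}$. It decays only like $1/\epsilon$ (Theorem 2).

- On a domain of size $K$, we show that the optimal error for counting queries under pure $\epsilon$-differential privacy is of order $K^{1/3}(\epsilon n)^{-2/3}+K^{1/2}\epsilon^{-1}n^{-3/4}$ (Theorem 3). With classical calls it is of order $\sqrt{K/(\epsilon n)}$. So for fixed $\epsilon$, superposition access improves the trade-off between privacy and accuracy, although it also strengthens the adversary.

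## 2 Background

We fix the model and state the known results that we use.

### 2.1 Differential Privacy

A dataset is a tuple $D=(x_1,\dots,x_n)$ of rows from a finite domain $\mathcal X$. We write $D\sim D'$ if two datasets differ in one row. A *counting query* is a function $q:\mathcal X\to\{0,1\}$, and $q(D)=\frac1n\sum_iq(x_i)$.

**Definition 1 (Differential privacy [6]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D')\in S]\le e^\epsilon\Pr[\mathcal M(D)\in S]+\delta$ for all $D\sim D'$ and all events $S$. If $\delta=0$, it is called pure, or $\epsilon$-DP.

**Definition 2 (Randomizer).** A randomizer $R$ is a family of distributions $(R_x)_{x\in\mathcal X}$, not all equal, with a common finite support $\mathcal Y\subseteq\{0,1\}^m$. Its local privacy parameter $\epsilon_0$ is given by
$$\lambda:=e^{\epsilon_0}=\max_{x,x',v}R_{x'}(v)/R_x(v).$$

A common support is necessary, since otherwise reading one randomized row violates pure DP. We write $\mathbb E_x$ and $\operatorname{Var}_x$ for the mean and variance under $R_x$, and $\chi^2(P\|Q)=\sum_v(P(v)-Q(v))^2/Q(v)$.

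### 2.2 Quantum Encoding of a Shuffled Table

Given $D$, draw independent reports $z_i\sim R_{x_i}$ and a uniformly random permutation $\pi$. The *table* is $y=(z_{\pi(1)},\dots,z_{\pi(n)})$. It is drawn once and kept by the client. A *call* is one application, possibly controlled, of
$$O_y|i,b\rangle=|i,b\oplus y_i\rangle .$$
One call prepares the basis encoding
$$|\phi_y\rangle=\frac1{\sqrt n}\sum_{i=1}^n|i,y_i\rangle,$$
and two calls reflect about it. Both methods of [1] can therefore be run on the table.

**Definition 3.** A *$t$-call server* is any quantum algorithm that makes at most $t\ge1$ calls and ends with an arbitrary measurement. Let $\epsilon_R(n,t)$ be the least $\epsilon$ such that the output of every $t$-call server is $\epsilon$-DP as a function of $D$. Let $\delta_R(n,t,\epsilon)$ be the least $\delta$ such that every such output is $(\epsilon,\delta)$-DP.

The server's time and memory are unrestricted. By post-processing, $\epsilon_R(n,t)\le\epsilon_0$.

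### 2.3 Known Results

**Classical calls.** Against servers that read $t\le n$ entries classically, the privacy loss is exactly
$$\ln\left(1+\frac tn(\lambda-1)\right).\tag{1}$$
The upper bound is amplification by sampling without replacement [3]. For equality, choose $x,x',v$ with $R_{x'}(v)=\lambda R_x(v)$. Then compare $(x,\dots,x)$ with $(x',x,\dots,x)$ on the event that all $t$ entries equal $v$.

**Mean estimation.** Let $\psi:\mathcal Y\to\mathbb R$. Kothari and O'Donnell [8, Theorem 1.1] show that $O(N)$ calls suffice to estimate $\frac1n\sum_i\psi(y_i)$, with probability $0.9$, to within $1/N$ times the standard deviation of $\psi(y_1),\dots,\psi(y_n)$. Nayak and Wu [9] show that estimating the mean of $n$ bits to within $\alpha\le1/8$, with probability $2/3$, takes $\Omega(\min\{n,1/\alpha\})$ quantum queries.

**Bernstein's inequality.** A trigonometric polynomial $T$ of degree at most $d$ with values in $[0,1]$ satisfies $|T'|\le d/2$ and $|T''|\le d^2/2$.

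## 3 Servers and the Tests They Can Perform

In this section we replace the server by an algebraic object. A vector-valued function on $\mathcal Y^n$ has *degree at most $t$* if it is a sum of functions that each depend on at most $t$ coordinates.

A *$t$-test* is a function $g=\|F\|^2$ on $\mathcal Y^n$, where $F$ has degree at most $t$ and $g$ is symmetric and not identically zero. Let $g[D]>0$ be the mean of $g(z)$ over independent $z_i\sim R_{x_i}$. The next lemma is the polynomial method [10] together with its converse up to scaling (compare [11]).

**Lemma 1.** *If an event about the output of a $t$-call server is possible at all, its probability is $g[D]$ for some $t$-test $g\le1$. Conversely, for every $t$-test $g$ there are $c>0$ and a measurement of $|\phi_y\rangle^{\otimes t}$ that accepts with probability $c\,g[D]$ for all $D$. Hence*
$$e^{\epsilon_R(n,t)}=\sup_{g}\ \max_{D\sim D'}\frac{g[D']}{g[D]},$$
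*and this value is unchanged if the server is only given $t$ copies of $|\phi_y\rangle$.*

*Proof.* The operator $O_y$ is a sum of terms that each depend on one entry of $y$. So each call raises the degree of the server's purified state by at most one. Given $y$, the event therefore has probability $\|f(y)\|^2$ with $f$ of degree at most $t$. Take $F(z)=(n!)^{-1/2}\bigoplus_\pi f(z_{\pi(1)},\dots,z_{\pi(n)})$.

For the converse, the amplitudes of $|\phi_y\rangle^{\otimes t}$ are $n^{-t/2}\prod_{k\le t}\mathbf 1[y_{i_k}=v_k]$. These span all scalar functions of degree at most $t$. Thus $F(y)=W|\phi_y\rangle^{\otimes t}$ for some linear map $W$. The measurement operator $W^\dagger W/\|W\|^2$ accepts with probability $g(y)/\|W\|^2$, and $g(y)=g(z)$ by symmetry. ∎

## 4 Privacy Amplification under Superposition Access

The answer is expressed through an optimization problem on a single row. For $\tau\ge0$, define
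$$\epsilon_R^*(\tau)=\max\left\{\ln\frac{\mathbb E_{x'}h^2}{\mathbb E_xh^2}\ :\ x,x',w\in\mathcal X,\ \ 0\ne h\in\mathbb R^{\mathcal Y},\ \ \operatorname{Var}_wh\le\tau\,\mathbb E_wh^2\right\}.\tag{2}$$
Here $x$ and $x'$ are the two possible values of the target row, and $w$ plays the role of the other rows. For $h\ge0$ and $\tau\le1$, the constraint says that reweighting $R_w$ by $h^2$ turns the unit vector $\sqrt{R_w}$ through an angle of at most $\sin^{-1}\sqrt\tau$.

**Theorem 1.** *Let $R$ be a randomizer.*

*(i) For all $n,t\ge1$ and all integers $0\le k<n$,*
$$\epsilon_R(n,t)\le\epsilon^*_R\left(\frac t{n-k}\right)-\ln\left(1-(1-1/\lambda)^{k+1}\right).$$

*(ii) As $t\to\infty$, uniformly in $n\ge t$,*
$$\epsilon_R(n,t)=(1+o(1))\,\epsilon_R^*(t/n).$$

### 4.1 The Upper Bound

We first show that a test depends weakly on a typical row. This is the standard bound of total influence by degree [12, Chapter 8].

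**Lemma 2.** *Let $g$ be a $t$-test and let $z_i\sim R_{x_i}$ be independent. Put $h_j(v)=\sqrt{\mathbb E[g(z)\mid z_j=v]}$. Then*
$$\sum_{j=1}^n\operatorname{Var}_{x_j}h_j\le t\,g[D].$$

*Proof.* Write $g=\|F\|^2$, and let $F=\sum_{|S|\le t}F_S$ be the orthogonal (Efron–Stein) decomposition under the law of $z$. Let $F^{(j)}$ be $F$ averaged over $z_j$, and let $c_j=(\mathbb E\|F^{(j)}\|^2)^{1/2}$. The triangle inequality in $L^2$ of the other coordinates gives
$$(h_j(v)-c_j)^2\le\mathbb E\left[\|F-F^{(j)}\|^2\mid z_j=v\right].$$
Therefore $\operatorname{Var}_{x_j}h_j\le\mathbb E\|F-F^{(j)}\|^2=\sum_{S\ni j}\mathbb E\|F_S\|^2$. Summing over $j$ counts each $S$ at most $t$ times. ∎

If all rows are equal, symmetry makes the target row typical. For a general dataset, Lemma 2 only provides some other row on which the test depends weakly. The next lemma transfers the conclusion to the target, at the cost of an induction on $n$.

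**Lemma 3.** *Fix $t$ and write $\beta_n=e^{-\epsilon_R(n,t)}$. For $n\ge2$ and $\sigma=e^{-\epsilon^*_R(t/(n-1))}$,*
$$\beta_n\ge\frac1\lambda\,\sigma+\left(1-\frac1\lambda\right)\beta_{n-1}.$$

*Proof.* Let $D=(x,x_2,\dots,x_n)$ and $D'=(x',x_2,\dots,x_n)$, and let $g$ be a $t$-test with $g[D']=1$. By Lemma 1, it suffices to bound $g[D]$ below by the right-hand side.

Apply Lemma 2 to $D'$. There is an index $j\ge2$ such that, with $w=x_j$,
$$\operatorname{Var}_wh_j\le\frac t{n-1},\qquad\mathbb E_wh_j^2=1.$$
For measures $P,Q$ on $\mathcal Y$, let $A(P,Q)$ be the integral of $g$ with $P$ in coordinate $1$, $Q$ in coordinate $j$, and $R_{x_i}$ in each other coordinate $i$. The form $A$ is bilinear, and it is symmetric because $g$ is. Moreover,
$$g[D]=A(R_x,R_w),\qquad A(R_{x'},R_u)=\mathbb E_uh_j^2\quad\text{for all }u\in\mathcal X.$$
Put $\ell=A(R_{x'},R_x)=A(R_x,R_{x'})$. Since $h_j$ satisfies the constraint in Eq. (2),
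$$\ell\ge\sigma A(R_{x'},R_{x'})\qquad\text{and}\qquad\ell\ge\sigma A(R_{x'},R_w)=\sigma.\tag{3}$$

Fixing coordinate $j$ turns $g$ into a $t$-test on $n-1$ coordinates, or into zero. So for every nonnegative measure $Q$,
$$A(R_x,Q)\ge\beta_{n-1}A(R_{x'},Q).\tag{4}$$
If $\beta_{n-1}\ge\sigma$, taking $Q=R_w$ proves the claim. Otherwise take $Q=R_w-R_{x'}/\lambda$, which is nonnegative by the definition of $\lambda$. Eqs. (3) and (4) give
$$g[D]-\frac\ell\lambda\ge\beta_{n-1}\left(1-\frac{A(R_{x'},R_{x'})}\lambda\right)\ge\beta_{n-1}\left(1-\frac\ell{\sigma\lambda}\right).$$
Rearranging and using $\ell\ge\sigma>\beta_{n-1}$,
$$g[D]\ge\beta_{n-1}+\frac\ell{\sigma\lambda}(\sigma-\beta_{n-1})\ge\beta_{n-1}+\frac{\sigma-\beta_{n-1}}\lambda.\qquad∎$$

*Proof of Theorem 1(i).* Let $\sigma=e^{-\epsilon_R^*(t/(n-k))}$. The function $\epsilon^*_R$ is nondecreasing, so Lemma 3 holds with this $\sigma$ at each of the sizes $n-k+1,\dots,n$. Starting from $\beta_{n-k}\ge1/\lambda\ge\sigma/\lambda$, these $k$ steps give $\beta_n\ge\sigma\left(1-(1-1/\lambda)^{k+1}\right)$. ∎

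### 4.2 Properties of the Single-Row Problem

Call $\varphi:\mathcal Y\to\mathbb R$ *$w$-standard* if $\mathbb E_w\varphi=0$ and $\mathbb E_w\varphi^2=1$. For $\tau\le1$, the functions allowed in Eq. (2) are, up to scaling,
$$h=\sqrt{1-\rho}+\sqrt\rho\,\varphi,\qquad0\le\rho\le\tau,\quad\varphi\ \ w\text{-standard}.\tag{5}$$
Writing $\rho$ as a fraction of $\tau$ makes $\epsilon_R^*(\tau)$ the maximum of a continuous function over a fixed compact set. So $\epsilon_R^*$ is continuous on $[0,1]$, and it is constant afterwards. Define
$$\chi_R^2=\max_{x,x',w}\sum_v\frac{(R_{x'}(v)-R_x(v))^2}{R_w(v)}.$$
For a maximizing triple, the function $\varphi_R=(R_{x'}-R_x)/(\chi_RR_w)$ is $w$-standard, and $\mathbb E_{x'}\varphi_R-\mathbb E_x\varphi_R=\chi_R$.

**Lemma 4.** *We have $\chi_R^2\le2(\lambda-1)^2/\lambda$. If $\tau<1$ and $s=\sqrt{\tau/(1-\tau)}<1/\chi_R$, then*
$$\epsilon^*_R(\tau)\le\frac{2\chi_Rs+(\lambda-1)s^2}{(1-\chi_Rs)^2}.$$
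*As $\tau\to0$, $\epsilon_R^*(\tau)=2\chi_R\sqrt\tau+O(\tau)$.*

*Proof.* At each point the values of $R_x,R_{x'},R_w$ lie within a factor $\lambda$ of one another, so $|R_{x'}-R_x|\le(\lambda-1)R_w$. Also $\|R_{x'}-R_x\|_1\le2(1-1/\lambda)$. These two facts give the first claim.

Rescale Eq. (5) to $h=1+s'\varphi$ with $0\le s'\le s$. By Cauchy–Schwarz,
$$\mathbb E_{x'}h^2-\mathbb E_xh^2\le2\chi_Rs+(\lambda-1)s^2,\qquad\mathbb E_xh^2\ge(\mathbb E_xh)^2\ge(1-\chi_Rs)^2.$$
With $\ln a\le a-1$, this gives the second claim. Taking $\rho=\tau$ and $\varphi=\varphi_R$ gives the lower bound needed for the third. ∎

### 4.3 A Matching Measurement

The following tests imitate the function $h^2$ of Eq. (5). Sums of elementary symmetric polynomials of this kind appear in [15, 16].

**Lemma 5.** *Let $\varphi$ be $w$-standard, let $1\le d\le\min\{t,n\}$, and let $2\le r\le d+1$. There is a $t$-test $g$ such that, for every $x$,*
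$$g[(x,w,\dots,w)]=\mathbb E_x\left[1-\bar\rho+2\gamma\varphi+\bar\rho\varphi^2\right],$$
*where*
$$\bar\rho=\frac1r\sum_{k=d-r+1}^d\frac kn,\qquad\gamma=\frac1r\sum_{k=d-r+2}^d\frac{\sqrt{k(n-k+1)}}n.$$

*Proof.* Let $e_k=\binom nk^{-1/2}\sum_{|S|=k}\prod_{i\in S}\varphi(z_i)$, and define $e'_k$ in the same way on $z_2,\dots,z_n$. The $e'_k$ are orthonormal under $R_w^{\otimes(n-1)}$, and
$$e_k=\sqrt{\frac{n-k}n}\,e'_k+\sqrt{\frac kn}\,\varphi(z_1)\,e'_{k-1}.$$
Take $g=\frac1r\left(\sum_{k=d-r+1}^de_k\right)^2$ and average over $z_2,\dots,z_n$. The squares contribute $1-\bar\rho+\bar\rho\varphi(z_1)^2$. The products $e_ke_{k-1}$ contribute $2\gamma\varphi(z_1)$. All other products average to zero. ∎

*Proof of Theorem 1(ii).* By passing to subsequences, we may assume that $t\to\infty$ and $t/n\to\tau\in[0,1]$.

For the upper bound, use part (i) with $k=\lfloor\sqrt n\rfloor$. The first term is $(1+o(1))\epsilon_R^*(t/n)$, by continuity if $\tau>0$ and by Lemma 4 if $\tau=0$. The second term is $e^{-\Omega(\sqrt n)}$, whereas $\epsilon_R^*(t/n)=\Omega(n^{-1/2})$.

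For the lower bound, first suppose that $\tau>0$. Take a maximizer $x,x',w,h$ for $\epsilon_R^*(\tau)$, with $h$ as in Eq. (5). It has $\rho>0$ because $\epsilon_R^*(\tau)>0$. Apply Lemma 5 with $d=\min\{t,\lfloor\rho n\rfloor\}$ and $r=\lfloor\sqrt d\rfloor$. Then $\bar\rho\to\rho$ and $\gamma\to\sqrt{\rho(1-\rho)}$, so
$$\ln\frac{g[(x',w,\dots,w)]}{g[(x,w,\dots,w)]}\longrightarrow\ln\frac{\mathbb E_{x'}h^2}{\mathbb E_xh^2}=\epsilon_R^*(\tau).$$

If $\tau=0$, use $\varphi_R$ and its triple, with $d=t$ and $r=\lfloor\sqrt t\rfloor$. Now $\gamma=(1+o(1))\sqrt{t/n}$ and $\bar\rho\le t/n$. The same logarithm equals $2\chi_R\gamma+O(t/n)$, which matches Lemma 4. ∎

### 4.4 Explicit Guarantees

**Corollary 1.** *For every randomizer, and all $t\le n/(64\lambda)$,*
$$\epsilon_R(n,t)\le8(\lambda-1)\sqrt{\frac t{\lambda n}}.$$
*For all $1\le t\le n$ and all $x,w\in\mathcal X$,*
$$\sinh\epsilon_R(n,t)\ge\frac12\sqrt{\frac tn\,\chi^2(R_x\|R_w)}.$$

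*Proof.* Put $u=(\lambda-1)\sqrt{t/(\lambda n)}$. The hypothesis gives $u\le1/8$ and $(\lambda-1)t/n\le u/8$. Use Theorem 1(i) with $k=\lfloor n/2\rfloor$. In Lemma 4 we have $s^2\le2.07\,t/n$, so $\chi_Rs\le2.04u\le0.255$ and $(\lambda-1)s^2\le0.26u$. The first term is thus at most $7.82u$. For the second,
$$(1-1/\lambda)^{k+1}\le\frac{\lambda-1}\lambda e^{-k/\lambda}\le\frac{\lambda-1}{ek}\le\frac{\lambda-1}n\le\frac u8,$$
so it is at most $0.13u$.

For the lower bound, let $\xi^2=\chi^2(R_x\|R_w)>0$ and $\epsilon=\epsilon_R(n,t)$. Apply Lemma 5 with $r=2$, $d=\lceil t/2\rceil$ and $\varphi=\pm(R_x/R_w-1)/\xi$. Then $\gamma\ge\frac14\sqrt{t/n}$. Both tests have value $1$ on $(w,\dots,w)$, so their values on $(x,w,\dots,w)$ lie in $[e^{-\epsilon},e^\epsilon]$. These two values differ by $4\gamma\xi$. ∎

**Corollary 2.** *Let $R$ be binary randomized response, which flips a bit with probability $1/(\lambda+1)$. Put $\chi=(\lambda-1)/\sqrt\lambda$. Then*
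$$\epsilon_R^*(\tau)=\begin{cases}-\ln\left(1-2\chi\sqrt{\tau(1-\tau)}+\chi^2\tau\right),&\tau\le1/(\lambda+1),\\ \epsilon_0,&\tau\ge1/(\lambda+1).\end{cases}$$

*Proof.* By symmetry take $w=0$. The only $0$-standard functions are $\pm\varphi$, where $\varphi(1)=\sqrt\lambda$ and $\varphi(0)=-1/\sqrt\lambda$. We have $\mathbb E_1\varphi=\chi$ and $\mathbb E_1\varphi^2=1+\chi^2$. So in Eq. (5), $\mathbb E_0h^2=1$ and
$$\mathbb E_1h^2=L_\pm(\rho):=1\pm2\chi\sqrt{\rho(1-\rho)}+\chi^2\rho.$$
We must maximize $|\ln L_\pm(\rho)|$ over $\rho\le\tau$. For $\rho\le1/(\lambda+1)$ we have $L_+\ge1$ and
$$L_+L_-=1-\chi^2\rho\left(2-(\chi^2+4)\rho\right)\le1,$$
so the larger value is $-\ln L_-$. The function $L_-$ is convex and takes the smallest possible value $1/\lambda$ at $\rho=1/(\lambda+1)$. It is therefore nonincreasing up to that point. ∎

**Example 1.** Take $n=10^6$ and $t=10^3$, as in the examples of [1], and use binary randomized response with $\epsilon_0=1$. Classical calls give a loss of about $0.0017$. For quantum calls, Theorem 1(i) with $k=50$ and Lemma 5 with $d=t$, $r=60$ give
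$$0.064\le\epsilon_R(n,t)\le0.067.$$
Releasing the whole shuffled table gives a loss of $1$.

## 5 Approximate Differential Privacy

The measurement in Lemma 5 may accept very rarely. One might hope that allowing a small $\delta$ restores the classical rate $t/n$. We show that it does not.

**Theorem 2.** *Fix a randomizer $R$. There is $c>0$ such that, for all large $n$, all $2\le t\le\sqrt n$ and all $0<\epsilon\le c/\sqrt n$,*
$$\delta_R(n,t,\epsilon)=\Theta\left(\min\left\{\frac tn,\ \frac{t^2}{\epsilon n^2}\right\}\right).$$
*The constants depend only on $R$.*

*Proof.* **Upper bound.** Let $g\le1$ be a $t$-test, let $D,D'$ be as in the proof of Lemma 3, and put $a=g[D]$ and $a'=g[D']$. Let $\bar a$ be the mean of $g$ when row $1$ is $x$, a uniformly random row $j\ge2$ is replaced by $x'$, and the other rows are unchanged. By symmetry of $g$, exchanging $x$ and $x'$ does not change $\bar a$.

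Let $G(p)$ be the mean of $g$ when $z_1\sim R_x$ and $z_j\sim R_{x_j}+p(R_{x'}-R_{x_j})$ for all $j\ge2$. These are probability distributions for $|p|\le1/\lambda$. The function $G$ is a polynomial of degree at most $2t$, with $G(0)=a$ and $G'(0)=(n-1)(\bar a-a)$.

Bernstein's inequality for $T(\theta)=G(\sin\theta/\lambda)$ gives $|T''|\le2t^2$. Since $T\ge0$, Taylor's theorem gives $T'(0)^2\le2\|T''\|_\infty T(0)\le4t^2a$. Hence
$$|\bar a-a|\le\eta\sqrt a,\qquad\text{where }\eta=\frac{2\lambda t}{n-1}.$$
In the same way $|\bar a-a'|\le\eta\sqrt{a'}$, and so $|\sqrt{a'}-\sqrt a|\le\eta$. It follows that
$$a'-e^\epsilon a\le\eta^2+2\eta\sqrt a-\epsilon a\le\eta^2+\min\{2\eta,\eta^2/\epsilon\}.$$

**Lower bound.** Choose $x,x'$ and $\psi:\mathcal Y\to[-\frac12,\frac12]$ with $\mathbb E_x\psi=0$ and $\Delta:=\mathbb E_{x'}\psi>0$. For $n^{-1/2}\le b\le1/4$, let $u=b+\frac1n\sum_i\psi(y_i)$.

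The server prepares $|\phi_y\rangle$, rotates a qubit through the angle $\cos^{-1}(b+\psi(y_i))$, and undoes the preparation. This takes two calls and returns to the initial state with amplitude $u$. For odd $N$, amplitude amplification [7] with $2N$ calls then accepts with probability
$$H(u)=\sin^2(N\sin^{-1}u).$$
For $|u|\le3/4$ we have $H(u)\le N^2u^2$, $H''(u)=O(N^2)$ and $H'(u)=2N^2u+O(N^4|u|^3)$.

Let $a$ and $a'$ be the acceptance probabilities on $(x,\dots,x)$ and $(x',x,\dots,x)$. Then $a\le2N^2b^2$. The variable $U=b+\frac1n\sum_{i\ge2}\psi(z_i)$ has $\mathbb EU=b$ and $\mathbb E|U|^3=O(b^3)$. Expanding $H$ around $U$,
$$a'-a=\frac\Delta n\left(2N^2b+O(N^4b^3)\right)+O\left(\frac{N^2}{n^2}\right)\ge\frac{\Delta N^2b}n,$$
provided $n$ is large and $Nb\le c_0$ for a small absolute constant $c_0\le1/4$.

Let $N$ be the largest odd integer at most $\min\{t/2,c_0\sqrt n\}$, so that $N=\Theta(t)$. Let $b=\min\{c_0/N,\Delta/(8\epsilon n)\}$, which is at least $n^{-1/2}$ if $c=\Delta/8$. Since $e^\epsilon-1\le2\epsilon$,
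$$a'-e^\epsilon a\ge\frac{\Delta N^2b}n-4\epsilon N^2b^2\ge\frac{\Delta N^2b}{2n},$$
which has the required order. ∎

Take $t=2$. If $\delta=o(n^{-3/2})$, then $\epsilon$ must exceed $c/\sqrt n$, while two classical calls cost only $O(1/n)$. Releasing the entire shuffled table costs $O(\sqrt{\log(1/\delta)/n})$ [5]. For such $\delta$, two quantum calls therefore cost as much as the whole table, up to a factor $O(\sqrt{\log(1/\delta)})$.

## 6 Answering Counting Queries

Quantum calls leak more than classical ones, and they also estimate means faster. We now weigh the two effects.

A *scheme* is a pair $(R,t)$, fixed before the query is known. It is *$\epsilon$-private* if $\epsilon_R(n,t)\le\epsilon$. It has *error $\alpha$* if, for every counting query $q$, some $t$-call server estimates $q(D)$ to within $\alpha$ with probability at least $2/3$ on every $D$.

**Theorem 3.** *Let $K=|\mathcal X|\ge2$ and $0<\epsilon\le1$, and let $n$ exceed an absolute constant. The optimal error of an $\epsilon$-private scheme is*
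$$\Theta\left(\min\left\{1,\ \frac{K^{1/3}}{(\epsilon n)^{2/3}}+\frac{K^{1/2}}{\epsilon\,n^{3/4}}\right\}\right),$$
*with absolute constants.*

With classical calls, and privacy required only against classical calls, the optimal error is $\Theta(\min\{1,\sqrt{K/(\epsilon n)}\})$ (Appendix A). For fixed $K$ and $\epsilon$, the error thus improves from $n^{-1/2}$ to $n^{-2/3}$. For fixed $\epsilon$ and a small fixed error, the number of rows needed improves from $\Theta(K)$ to $\Theta(K^{2/3})$.

Throughout the proof we write $B=K/\epsilon^2$.

### 6.1 The Mechanism

We use two standard randomizers.

**Lemma 6.** *Let $\lambda>1$ and $M=(\lambda-1)^2/\lambda$. There is a randomizer with parameter $\lambda$ such that, for every counting query $q$, some $\psi:\mathcal Y\to\mathbb R$ satisfies $\mathbb E_x\psi=q(x)$ and $\operatorname{Var}_x\psi\le12K/M$ for all $x$.*

*Proof.* If $\lambda\ge K$, keep $x$ with probability $\kappa=(\lambda-1)/(\lambda+K-1)\ge1/3$, and otherwise output a uniform element of $\mathcal X$. Take $\psi=(q-(1-\kappa)\bar q)/\kappa$, where $\bar q$ is the mean of $q$ over $\mathcal X$. Its variance is at most $(1-\kappa)/\kappa^2\le9K/\lambda\le9K/M$.

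If $\lambda<K$, use unary encoding [17]. Output independent bits $(v_u)_{u\in\mathcal X}$, where $v_x$ has mean $1/2$ and the others have mean $p=1/(\lambda+1)$. Take $\psi(v)=\sum_{u:q(u)=1}(v_u-p)/(\frac12-p)$. Its variance is at most
$$\frac{1/4+Kp}{(1/2-p)^2}=\frac{(\lambda+1)(\lambda+1+4K)}{(\lambda-1)^2}\le\frac{12K}M.\qquad∎$$

*Proof of the upper bound in Theorem 3.* Let $t=\lceil\max\{(n^2/B)^{1/3},\sqrt n\}\rceil$, which is at most $n/256$ for large $n$. Use Lemma 6 with $M=\epsilon^2n/(256t)$. Then $\lambda\le M+2\le n/(64t)$, and Corollary 1 gives $\epsilon_R(n,t)\le8\sqrt{Mt/n}<\epsilon$.

Put $V=12K/M=O(Bt/n)$. The table mean $\frac1n\sum_i\psi(y_i)$ has expectation $q(D)$ and variance at most $V/n$. The quantity $\frac1n\sum_i\psi(y_i)^2$ has expectation at most $1+V$. The server estimates the table mean with the algorithm of [8]. By Markov's inequality and a union bound, with probability at least $0.7$ its error is
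$$O\left(\sqrt{\frac Vn}+\frac{\sqrt{1+V}}t\right)=O\left(\frac1t+\frac{\sqrt{Bt}}n+\sqrt{\frac B{nt}}\right).\tag{6}$$
For our choice of $t$, this is $O(B^{1/3}n^{-2/3}+B^{1/2}n^{-3/4})$. Error $1$ is trivial. ∎

### 6.2 Optimality

Corollary 1 limits the divergence between any two report distributions. We first turn this into a query that is hard to answer.

**Lemma 7.** *Suppose that $\chi^2(R_x\|R_w)\le M$ for all $x,w$. Then there are disjoint nonempty sets $S_0,S_1\subseteq\mathcal X$ such that the averages $P_b$ of $R_x$ over $x\in S_b$ satisfy $\chi^2(P_1\|P_0)\le24M/K$.*

*Proof.* Choose $k=\lfloor K/2\rfloor\ge K/3$ disjoint pairs $\{u_i,u'_i\}$, and let $S$ be their union. Independently for each pair, put a random member in $S_0$ and the other in $S_1$. By convexity, $1/P_0\le\frac1k\sum_{w\in S}1/R_w$ for every outcome. The mean of $(P_1-P_0)^2$ is $k^{-2}\sum_i(R_{u_i}-R_{u'_i})^2$. Hence
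$$\mathbb E\,\chi^2(P_1\|P_0)\le\frac1{k^3}\sum_{w\in S}\sum_{i=1}^k\sum_v\frac{(R_{u_i}(v)-R_{u'_i}(v))^2}{R_w(v)}\le\frac{2k\cdot k\cdot4M}{k^3}\le\frac{24M}K.\qquad∎$$

*Proof of the lower bound in Theorem 3.* Let $(R,t)$ be $\epsilon$-private with error $\alpha\le1/8$. We may assume $t\le n$, since $n$ calls read the whole table. We show that all three terms in Eq. (6) are necessary.

Restrict the rows to two values. If the permutation and both possible reports of every row are drawn in advance, one call can be simulated by two queries to the underlying bits. The bound of [9] then gives $\alpha+1/n=\Omega(1/t)$.

By Corollary 1 and $\sinh\epsilon\le1.2\epsilon$, Lemma 7 applies with $M=6\epsilon^2n/t$. Let $q$ be the indicator of $S_1$, and put $p=4\alpha+100/n$. We compare two ways of drawing independent rows.

- Each row is uniform on $S_0$. Then $q(D)=0$.
- Each row is uniform on $S_1$ with probability $p$, and uniform on $S_0$ otherwise. By Chebyshev's inequality, $q(D)>2\alpha$ with probability at least $0.96$.

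The probability that the server's estimate exceeds $\alpha$ differs by at least $0.3$ between the two cases. The table entries are independent, with law $P_0$ in the first case and $P=(1-p)P_0+pP_1$ in the second.

Let $\vartheta$ be the angle between the unit vectors $\sqrt{P_0}$ and $\sqrt P$. Hölder's inequality gives $\cos^2\vartheta\ge1/(1+\chi^2(P\|P_0))$, and so
$$\vartheta\le\tan\vartheta\le p\sqrt{24M/K}.\tag{7}$$
The total variation distance between the two tables is at most $\sqrt{1-\cos^{2n}\vartheta}\le\sqrt n\,\vartheta$. Thus $\sqrt n\,\vartheta\ge0.3$.

We also need a bound in terms of $t$, of the kind proved by Belovs [18]. Write $\sqrt P=\cos\vartheta\sqrt{P_0}+\sin\vartheta\,\nu$, with $\nu$ a unit vector orthogonal to $\sqrt{P_0}$. For every real $\theta$, the function $(\cos\theta\sqrt{P_0}+\sin\theta\,\nu)^2$ is a probability distribution. On independent entries with this law, the probability of any output event is a trigonometric polynomial in $\theta$ of degree at most $4t$. Bernstein's inequality gives $2t\vartheta\ge0.3$.

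The right-hand side of Eq. (7) equals $12p\sqrt{n/(Bt)}$. Combining the three bounds,
$$\alpha+\frac1n=\Omega\left(\frac1t+\frac{\sqrt{Bt}}n+\sqrt{\frac B{nt}}\right).$$
The geometric mean of the first two terms with weights $\frac13,\frac23$ is $B^{1/3}n^{-2/3}$. The ordinary geometric mean of the last two is $B^{1/2}n^{-3/4}$. Since $B\ge2$, the term $1/n$ is absorbed for large $n$. ∎

## 7 Related Work

The closest work is [1], together with the paper of Angrisani, Doosti and Kashefi [2] on which it builds. Both obtain amplification by sampling once the encoded state has been measured in the computational basis. For an arbitrary measurement of one copy, [2] gives an additive guarantee of order $n^{-1/2}$ through the trace distance. An additive guarantee says nothing about ratios of small probabilities, so it does not yield pure privacy. We are not aware of an earlier theorem on amplification of pure privacy by sampling that allows arbitrary superposition calls.

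Classical amplification by sampling is analyzed tightly in [3], and amplification by shuffling is developed in [23, 5]. The decomposition $R_w=R_{x'}/\lambda+Q$ in Lemma 3 is the "clone" idea of Feldman, McMillan and Talwar [5]. They apply it to all rows at once and pay for the event of having few clones with $\delta$. We apply it to one row chosen according to the test and then recurse, which keeps $\delta=0$.

Balcer and Cheu [4] show that pure privacy with one shuffled message per user is no more powerful than local privacy. With several messages per user, much smaller error is possible [19]. The protocol of [20] implements the shuffle model by quantum means. Alabi and Khabiboulline [21] obtain a quantum accuracy advantage for two-party privacy, for parties that return the prescribed messages. Privacy against restricted classes of classical adversaries is studied in [22].

Lemma 2 is closely related to the fact that a compressed oracle records at most $t$ entries after $t$ queries [13], which is used in the analysis of salting in [14]. The polynomials of Lemma 5 and the expression $\sqrt{\tau(1-\tau)}$ are familiar from linear programming bounds for codes [24], from oracle interrogation [15], and from the semicircle law of decoded quantum interferometry [16]. Our contribution on this point is the converse: no server does asymptotically better on any pair of neighbouring datasets, including those whose other rows differ from one another.

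## 8 Conclusion

We have shown that sampling in superposition amplifies pure differential privacy at the square root of the classical rate, and we have identified the limiting loss for every randomizer. Enough amplification remains for quantum mean estimation to improve the optimal error for counting queries by a polynomial factor.

The model has limitations. The client must keep the table secret, answer calls coherently and enforce their number, and we do not count the gates in a call. Theorem 3 is optimal among schemes with one locally randomized report per row. A client trusted with the raw data and the query can achieve error $O(1/(\epsilon n))$ with the Laplace mechanism. We have also not determined the exact $(\epsilon,\delta)$ curve between the range of Theorem 2 and the pure endpoint of Theorem 1.

## Appendix A: The Optimal Error with Classical Calls

Suppose that the server reads $t\le n$ entries classically, so that the privacy loss is given by Eq. (1). Under the hypotheses of Theorem 3, we show that the optimal error is $\Theta(\min\{1,\sqrt{K/(\epsilon n)}\})$.

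**Upper bound.** We may assume $\epsilon n\ge K$. Use Lemma 6 with $\lambda=K$, and let $t=\lfloor\epsilon n/K\rfloor$. By Eq. (1) the loss is at most $\epsilon$. The estimator $\psi$ has variance $O(1)$, so its average over $t$ entries has error $O(1/\sqrt t)$.

**Lower bound.** By Eq. (1), privacy forces $\lambda-1\le2\epsilon n/t$. Since $\chi^2(R_x\|R_w)\le\lambda-1$, Lemma 7 applies with $M=2\epsilon n/t$. Consider the two cases of Section 6.2. The server now sees $t$ independent entries, so Eq. (7) gives
$$0.3\le\sqrt t\,\vartheta\le p\sqrt{48\epsilon n/K}.$$
As $p=4\alpha+100/n$, any error $\alpha\le1/8$ satisfies $\alpha=\Omega(\sqrt{K/(\epsilon n)})$ for large $n$. ∎
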